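# The Exact Price of Instance Optimality in $\ell_p$, $0<p\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random compressed sensing system is instance optimal of order $k$ with constant $C_0$ if, with high probability, it recovers any given $x\in\mathbb R^N$ to within $C_0$ times the error of best $k$-term approximation. The number of measurements needed is known to be of order $k\log(N/k)$. We find its exact asymptotic value when failure is required to be exponentially unlikely. For every $0<p\le2$ and every $C_0>1$, the threshold in $\ell_p$ as $N/k\to\infty$ is $k\log(N/k)/\log C_0$, independently of $p$. Below it, every system fails on some signal with probability at least $e^{-O(k)}$. Above it, a matrix with $n$ rows and independent $p$-stable entries fails with probability at most $e^{-cn}$. We also construct a system that attains the threshold and is decoded in $O(knN)$ operations.

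**Key Words:** Compressed sensing, best $k$-term approximation, instance optimality in probability, sharp thresholds, stable distributions, efficient decoding.

**AMS Subject Classification:** 41A46, 68P30, 94A12, 94A15

## 1 Introduction

A compressed sensing system $(\Phi,\Delta)$ consists of an $n\times N$ matrix $\Phi$ and an arbitrary map $\Delta:\mathbb R^n\to\mathbb R^N$. It replaces a signal $x$ by

$$x^*=\Delta(y),\qquad y=\Phi x. \tag{1.1}$$

One judges the system by the factor $C_0$ by which the error $x-x^*$ may exceed the error made in keeping the $k$ largest entries of $x$.

In their introduction to the subject [4], Cohen, Dahmen and DeVore single out three issues: how good a system can be, which matrices should be used, and how cheaply the data can be decoded. All three are by now well understood up to constant factors. However, the number $n$ of measurements depends only logarithmically on $C_0$. An unknown factor in $n$ therefore leaves the best attainable accuracy undetermined up to a power, and does not tell us whether any proposed system is optimal.

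We shall settle the three issues without this factor, for random systems with exponentially small failure probability. In every $\ell_p$ with $0<p\le2$, the number of measurements that is necessary and sufficient is

$$n=(1+o(1))\,\frac{k\log(N/k)}{\log C_0}. \tag{1.2}$$

Equivalently, when $n$ is of order $k\log(N/k)$, the best constant is asymptotically $(N/k)^{k/n}$. It is attained by Cauchy matrices for $p=1$, by Gaussian matrices for $p=2$, and by $p$-stable matrices in general. With a more structured matrix, it is attained at the same order of cost as $k$ steps of Orthogonal Matching Pursuit (OMP).

The precise statement is given in §2. Sections 3, 4 and 5 treat the lower bound, the matrices and the efficient decoder.

## 2 Instance optimality: the number of measurements

Fix $0<p\le2$. We write $\|x\|=(\sum_j|x_j|^p)^{1/p}$, and $\|x\|_2$ for the Euclidean norm. With $q:=\min(p,1)$, the function $\|\cdot\|^q$ is subadditive. Let $|z|_0$ be the number of nonzero entries of $z$, and $\Sigma_k:=\{z:|z|_0\le k\}$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The set $S_k(x)$ indexes the $k$ entries of largest modulus, ties being broken by index, and

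$$\sigma_k(x):=\min_{z\in\Sigma_k}\|x-z\|=\|x_{S_k(x)^c}\|.$$

Logarithms are natural, and $L:=\log(N/k)$.

Consider a measurable family of systems $(\Phi(\omega),\Delta(\omega))$ on a probability space. It is *instance optimal of order $k$, with constant $C_0$ and failure probability $\delta$,* if for each $x\in\mathbb R^N$ the inequality

$$\|x-\Delta(\Phi x)\|\le C_0\,\sigma_k(x) \tag{2.1}$$

holds with probability at least $1-\delta$. Our question is the following.

*Given $p$ and $C_0$, what is the least number $n^*(k,N,\delta)$ of rows of such a system?*

The closest earlier results are these.

(i) For $p=2$ and a sufficiently large $C_0$, one can take $n=O(kL)$ and $\delta=e^{-cn}$, whereas $\delta=0$ forces $n$ to be proportional to $N$ [5]. Decoding can be done by $\ell_1$ minimization [6, 18]. For $p=1$, the bound $n=O(kL)$ holds even with $\delta=0$ [3, 5]. Lower bounds of order $kL/\log(1+C_0)$ were proved in [7, 8].

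(ii) For $C_0=1+\varepsilon$ and constant $\delta$, the correct order is $kL/\varepsilon$ when $p=2$ [10, 15]. When $p=1$, Price and Woodruff [15] showed that it is $k/\sqrt\varepsilon$ up to logarithmic factors. Small failure probabilities and fast decoders for $p=2$ are studied in [11, 14].

(iii) Sharp constants are known in certain statistical models. For a random binary signal, a Gaussian matrix and Gaussian noise, Reeves, Xu and Zadik [16] establish a recovery threshold at $2kL/\log(1+\mathrm{SNR})$, using exhaustive search. Formally this is (1.2) with $p=2$ and $C_0^2=1+\mathrm{SNR}$. It does not address arbitrary signals or other norms.

Our main result is the following.

**Theorem 2.1** *Let $0<p\le2$, $C_0>1$ and $a>0$. There are constants $c,K>0$, depending only on $p,C_0,a$, such that the following holds for all $k\ge1$ and $N\ge Kk$.*

(i) *If $a<1/\log C_0$ and $0\le\delta\le e^{-Kk}$, then $n^*(k,N,\delta)\ge akL$.*

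(ii) *If $a>1/\log C_0$ and $\delta\ge e^{-ckL}$, then $n^*(k,N,\delta)\le akL$.*

*In particular, $n^*$ satisfies* (1.2) *along any sequence for which*

$$\frac{\log(1/\delta)}{k}\to\infty,\qquad \frac{\log(1/\delta)}{k\log(N/k)}\to0. \tag{2.2}$$

Thus $1/\log C_0$ is exactly the infimum of those $a$ for which, with some $c>0$ and for all large $N/k$, $n=\lceil akL\rceil$ measurements give (2.1) with probability $1-e^{-cn}$. Part (i) includes deterministic systems.

For bounded $k$, the first condition in (2.2) says only that $\delta\to0$. In general it cannot be weakened to this. Indeed, for $p=1$, $k\approx\sqrt N$ and a small fixed $\varepsilon$, the system of [15, Theorem 3.2] uses $O(\varepsilon^{-1/2}\log^3(1/\varepsilon)\,kL)$ measurements and has failure probability tending to zero. Theorem 2.1 shows that this advantage of $\ell_1$ over $\ell_2$ disappears, even in the leading constant, under (2.2).

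Below, $c$, $C$ and implied constants may depend on $p$ and on the fixed parameters of an argument, but not on $k,N,n,x$. We always assume that $L$ is large in terms of these parameters.

## 3 A limit on the performance of every system

Following Do Ba, Indyk, Price and Woodruff [7], we test a system on sums of sparse layers whose sizes decrease geometrically, with ratio $\rho$. In [7], $\rho$ is a small multiple of $1/C_0$, so that one call of the decoder reveals a whole layer. We need $\rho$ arbitrarily close to $1/C_0$, and then one call may reveal very little.

The remedy is to remove what has been revealed and decode again. Every subvector of a layered signal is at least as compressible as the ratio $\rho$ indicates. An exponentially small failure probability allows us to use the decoder on all these subvectors at once.

**Lemma 3.1** *For each $0<\lambda<1$ there are an integer $D$ and $\lambda'<1$ with the following property. If $v\in\Sigma_s$, $Ds\le N$, $\|v-u\|\le\lambda\|v\|$ and $E=S_{Ds}(u)$, then $\|v_{E^c}\|\le\lambda'\|v\|$.*

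**Proof:** Let $F=\operatorname{supp}v\setminus E$. Outside $E$ we have $|u_j|^p\le\|u\|^p/(Ds)$, so $\|u_F\|\le D^{-1/p}\|u\|$. Also $\|u\|^q\le2\|v\|^q$. Hence

$$\|v_F\|^q\le\|v-u\|^q+\|u_F\|^q\le(\lambda^q+2D^{-q/p})\|v\|^q,$$

and it suffices to take $D$ large. □

**Proof of Theorem 2.1 (i):** Consider a system with $n$ rows and failure probability $\delta$. Since $N\ge akL$ for large $L$, we may assume $n\le N$. We may also assume that $\Phi(\omega)$ has orthonormal rows, by replacing it with such a matrix whose row space contains the original one.

Choose $\rho,\eta,\lambda\in(0,1)$ such that

$$C_0\rho<\lambda,\qquad a\log(1/\rho)<1-2\eta^p. \tag{3.1}$$

Put $B=(1-\rho^q)^{-1/q}$, and choose an integer $J$ so large that

$$(C_0\rho)^q+(1+C_0^q)(\rho^JB/\eta)^q\le\lambda^q. \tag{3.2}$$

For $K$ large, $\delta\le e^{-Kk}$ implies $2^{Jk}\delta\le\eta^p$.

*The test signals.* Let $Q=\lfloor N/(Jk)\rfloor$. Select $Jk$ disjoint groups of $Q$ coordinates, and arrange them in $J$ classes of $k$ groups. Let $s_1,s_2,\dots$ be independent random vectors defined as follows. In each group of the class $l \bmod J$, the vector $s_l$ has one entry equal to $k^{-1/p}$, at an independent uniform position. Its other entries vanish. Thus $\|s_l\|=1$, and its entropy is $H(s_l)=k\log Q$.

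Let $x^0$ be uniform on a centered Euclidean ball contained in the unit ball of $\ell_p$, and set

$$x^l=s_l+\rho x^{l-1},\qquad y^l=\Phi x^l.$$

Here $x^0$, the $s_l$ and $\omega$ are independent. By induction, $\|x^l\|_2\le\|x^l\|\le B$.

*The information available per layer.* Fix $\omega$, and write $h$ for differential entropy and $I$ for mutual information. Since $y^l=\Phi s_l+\rho y^{l-1}$ is a sum of independent terms,

$$I(s_l;y^l)=h(y^l)-h(y^{l-1})+n\log(1/\rho).$$

By rotation invariance, $h(y^0)$ is a finite number independent of $\omega$. Since $\|y^l\|_2\le B$, the entropies $h(y^l)$ are bounded above uniformly in $l$ and $\omega$. Summing over $l$ and averaging over $\omega$ gives

$$\limsup_{M\to\infty}\frac1M\sum_{l=1}^M I(s_l;y^l\mid\omega)\le n\log(1/\rho). \tag{3.3}$$

*The information extracted by the decoder.* Fix $l\ge J$ and write

$$x^l=v^0+w,\qquad v^0=\sum_{i=0}^{J-1}\rho^is_{l-i},\qquad\|w\|\le\rho^JB.$$

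The vector $v^0$ has one nonzero entry in each group, and the value of that entry is determined by the group. Keeping any subset of the groups gives $2^{Jk}$ subvectors $v$. Each $v+w$ is independent of $\omega$. So, on an event $\mathcal G$ of probability at least $1-\eta^p$, all these vectors $v+w$ satisfy (2.1).

In a subvector $v$, each nonzero value occurs at most $k$ times. Its decreasing rearrangement therefore satisfies $v^*_{i+k}\le\rho v_i^*$, whence $\sigma_k(v)\le\rho\|v\|$. If $\mathcal G$ occurs and $\|v\|\ge\eta$, then (3.2) yields

$$\|v-\Delta(\Phi(v+w))\|^q\le\|w\|^q+C_0^q\big(\rho^q\|v\|^q+\|w\|^q\big)\le\lambda^q\|v\|^q. \tag{3.4}$$

Take $D,\lambda'$ from Lemma 3.1, and define recursively

$$E_i=S_{DJk}\big(\Delta(\Phi(v^i+w))\big),\qquad v^{i+1}=(v^i)_{E_i^c}.$$

Choose a constant $i_0$ with $B(\lambda')^{i_0}<\eta$. By (3.4) and the lemma, $\|v^{i_0}\|<\eta$ on $\mathcal G$. Let $Z$ be the number of entries of $s_l$ that remain in $v^{i_0}$. Then $Z\le\eta^pk$ on $\mathcal G$, and so $\mathbb EZ\le2\eta^pk$.

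Let $\mathcal A$ be the string of $i_0DJk$ bits that records, for each $i<i_0$, which elements of $E_i$, listed in increasing order, belong to $\operatorname{supp}v^i$. From $\omega$, $y^l$ and $\mathcal A$ one can reproduce the recursion. Indeed, $\Phi(v^i+w)$ determines $E_i$, the string then determines $v^i-v^{i+1}$, and subtraction gives $\Phi(v^{i+1}+w)$. In this way one learns $s_l$ in all but $Z$ known groups. Consequently

$$H(s_l\mid y^l,\omega)\le H(\mathcal A)+\mathbb EZ\,\log Q\le O(k)+2\eta^pk\log Q.$$

Since $\log Q=L-O(1)$, comparison with (3.3) gives

$$n\log(1/\rho)\ge(1-2\eta^p)kL-O(k).$$

By (3.1), this implies $n\ge akL$ for large $L$. □

## 4 Optimal matrices: stable random entries

Let $\xi$ be a symmetric $p$-stable variable, $\mathbb Ee^{it\xi}=e^{-|t|^p}$. A *stable matrix* is one whose entries are independent copies of $\xi$. For such a matrix and a fixed $v$, the entries of $\Phi v$ are independent copies of $\|v\|\xi$. This is the basis of Indyk's method for estimating norms [12]. Stable matrices were used for exactly sparse signals in [13].

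We use the following classical facts [20]. The density $f$ of $\xi$ is even, positive, continuous and nonincreasing on $[0,\infty)$, and $\mathbb E|\xi|^{p/2}<\infty$. By Hölder's inequality, the last property gives

$$\mathbb Ef(\xi)^{-\lambda}=\int f^{1-\lambda}<\infty\quad\text{for small }\lambda>0. \tag{4.1}$$

In particular $h:=-\mathbb E\log f(\xi)$ is finite.

We prove an inequality stronger than (2.1), which will be needed in §5.

**Theorem 4.1** *Let $0<r<b$ and $\varepsilon>0$. There are $c,K>0$ with the following property. If $N\ge Kk$, $n\ge kL/r$ and $\Phi$ is an $n\times N$ stable matrix, then there is a decoder with values in $\Sigma_k$ such that, for each $x$, with probability at least $1-e^{-cn}$,*

$$\|x-x^*\|\,e^{b|x^*|_0/k}\le e^{\varepsilon}\min_{0\le m\le k}\sigma_m(x)\,e^{bm/k}. \tag{4.2}$$

Theorem 2.1 (ii) follows by taking $1/a<r<b<\log C_0$, $\varepsilon=\log C_0-b$ and $m=k$.

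The decoder is a penalized likelihood rule, in the spirit of minimum complexity estimation [2]. It depends on a small parameter $0<\eta\le\varepsilon/4$. We say that $g\in\mathbb R^n$ *passes at scale* $t>0$ if

$$\prod_{i=1}^nf(g_i/t)\ge e^{-n(h+\eta)}. \tag{4.3}$$

**Lemma 4.2** *Fix $v\ne0$ and $t>0$, and let $P$ be the probability that $\Phi v$ passes at scale $t$.*

(i) *If $\|v\|\le t$, then $P\ge1-e^{-cn}$.*

(ii) *If $\|v\|\ge e^{\varepsilon/2}t$, then $P\le e^{-c_0n}$, where $c_0>0$ depends only on $p$ and $\varepsilon$.*

(iii) *In all cases, $P\le(Ct/\|v\|)^n$.*

**Proof:** In case (i), $f(\|v\|\xi/t)\ge f(\xi)$, and Chernoff's bound applies by (4.1).

In case (ii), $f(\|v\|\xi/t)\le f(e^{\varepsilon/2}\xi)$. Since $e^{\varepsilon/2}f(e^{\varepsilon/2}\cdot)$ is a density, nonnegativity of relative entropy gives $\mathbb E\log f(e^{\varepsilon/2}\xi)\le-h-\varepsilon/2$. Passing requires an empirical mean of at least $-h-\varepsilon/4$. As $\log f$ is bounded above, Chernoff's bound applies again.

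Finally, (iii) follows from Markov's inequality and $\mathbb Ef(\|v\|\xi/t)\le f(0)t/\|v\|$. □

The constant in (iii) is too large for a sharp result. The next lemma removes it on an event that depends only on $v$. The same event then serves for all perturbations of $v$ on coordinates where $v$ is small.

**Lemma 4.3** *There is an integer $A\ge3$, depending on $p,\eta$, and for each $v\neq0$ an event $\mathcal E_v$ of probability at least $1-e^{-cn}$, with the following property. If $u$ is supported in a set $F$ with $\|v_F\|^p\le\|v\|^p/(A-1)$, then for each $t>0$,*

$$\mathbb P\big(\mathcal E_v\text{ occurs and }\Phi(v-u)\text{ passes at scale }t\big)\le\big(e^{4\eta}t/\|v\|\big)^n. \tag{4.4}$$

**Proof:** By scaling, assume $\|v\|=1$. Let $\psi=\min(1/f,M)$, where $M$ is so large that $\mathbb E\log\psi(\xi)\ge h-\eta$. Define

$$\mathcal E_v=\Big\{\prod_i\psi((\Phi v)_i)\ge e^{n(h-2\eta)}\Big\}.$$

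Since $\log\psi$ is bounded, Hoeffding's inequality gives the stated probability.

The function $\psi$ is even, nondecreasing on $[0,\infty)$, uniformly continuous, and bounded above and away from zero. Therefore

$$\chi(w):=\sup_{s\ge0}\frac{\psi(s+|w|)}{\psi(s)}$$

is bounded and tends to $1$ as $w\to0$.

Let $\phi$ be a row of $\Phi$, and put $\alpha=\|v_{F^c}\|\le1$. Write

$$\langle\phi,v\rangle=\alpha\xi+W,\qquad\langle\phi,v-u\rangle=\alpha\xi+U,$$

where $W$ and $U$ are the contributions of the coordinates in $F$. The pair $(W,U)$ is independent of $\xi$, and $W$ has the law of $\|v_F\|\xi$. We have $\psi(\alpha\xi+W)\le\psi(\xi)\chi(W)$ and $\psi f\le1$. Integrating first in $\xi$, we obtain

$$\mathbb E\Big[\psi(\alpha\xi+W)\,f\Big(\frac{\alpha\xi+U}t\Big)\Big]\le\mathbb E\Big[\chi(W)\int f\Big(\frac{\alpha s+U}t\Big)ds\Big]=\frac t\alpha\,\mathbb E\chi(W).$$

For $A$ large, dominated convergence shows that the right side is at most $e^\eta t$. On the event in (4.4), the product over the $n$ rows of the quantity inside the first expectation is at least $e^{-3\eta n}$. Markov's inequality finishes the proof. □

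**Proof of Theorem 4.1:** Fix $\eta\le\varepsilon/4$ so small that

$$\theta:=\frac{7\eta}{b-r}\quad\text{satisfies}\quad r\theta\le c_0/2. \tag{4.5}$$

*The decoder.* If $y\in\Phi\Sigma_k$, return a preimage in $\Sigma_k$. Otherwise, call $(z,t)$ a *candidate* if

$$t\in e^{\eta\mathbb Z},\qquad z\in\Sigma_k\cap t\Big(\frac{1-e^{-p\eta}}k\Big)^{1/p}\mathbb Z^N.$$

A candidate is *accepted* if $y-\Phi z$ passes at scale $t$. Among the accepted candidates, choose one, $(x^*,t^*)$, of least cost $te^{b|z|_0/k}$, and return $x^*$.

The minimum exists. Indeed, $(0,t)$ is accepted for large $t$, because $f(0)\ge e^{-h}$. No candidate with very small $t$ is accepted, because $y$ has positive distance from $\Phi\Sigma_k$. Between these extremes there are finitely many possible costs.

We may assume $n\ge4k$. If $x\in\Sigma_k$, then $x^*=x$ almost surely, since any $2k$ columns are independent. Suppose therefore that $\sigma:=\sigma_k(x)>0$. Then almost surely $y\notin\Phi\Sigma_k$: for each set $I$ of $k$ indices, $\Phi x_{I^c}$ has a density and is independent of the columns in $I$.

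Let $T=S_{Ak}(x)$, with $A$ from Lemma 4.3. Then

$$\|x_F\|^p\le\sigma^p/(A-1)\qquad\text{if }F\subset T^c,\ |F|\le k. \tag{4.6}$$

We need two counting estimates. First,

$$\binom N\ell\le\frac{N^\ell}{\ell!}\le e^{\ell L+k}. \tag{4.7}$$

Second, for a given $t$, a given set $I$ of at most $k$ indices, and $R\ge1$,

$$\#\{z:(z,t)\text{ is a candidate},\ \operatorname{supp}z\subset I,\ \|x-z\|\le Rt\}\le(CR)^k. \tag{4.8}$$

To see this, note that for $s\ge1$ and $w\in\mathbb R^k$, the number of $j\in\mathbb Z^k$ with $\sum_i|j_i-w_i|^p\le ks^p$ is at most

$$e^k\prod_{i=1}^k\sum_{j\in\mathbb Z}e^{-|j-w_i|^p/s^p}\le(Cs)^k.$$

Each of the four steps below discards an event of probability at most $e^{O(k)-cn}$. This suffices, since $n/k\ge L/r$ is large.

*Step 1: correct candidates are accepted.* For $I\subset T$ with $|I|\le k$, let $t_I$ be the least element of $e^{\eta\mathbb Z}$ that is at least $e^\eta\|x_{I^c}\|$. Round the entries of $x_I$ to obtain a candidate $(z^I,t_I)$ supported in $I$. Then

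$$\|x-z^I\|^p\le\|x_{I^c}\|^p+(1-e^{-p\eta})t_I^p\le t_I^p.$$

There are at most $2^{Ak}$ such candidates, so by Lemma 4.2 (i) we may assume that all are accepted. Thus

$$t^*e^{b|x^*|_0/k}\le e^{2\eta}\|x_{I^c}\|\,e^{b|I|/k},\qquad I\subset T,\ |I|\le k. \tag{4.9}$$

In particular,

$$t^*\le e^{b+2\eta}\sigma. \tag{4.10}$$

*Step 2: distant candidates are rejected.* Consider the candidates with $t\le e^{b+2\eta}\sigma$ and $Rt\le\|x-z\|<2Rt$, where $R\ge1$. Since $\|x-z\|\ge\sigma$, they involve at most $CR$ scales. By (4.7), (4.8) and Lemma 4.2 (iii), the probability that one of them is accepted is at most

$$CR\,e^{rn+k}(CR)^k(C/R)^n\le(C'/\sqrt R)^n.$$

The sum over $R=D,2D,4D,\dots$ is at most $e^{-n}$ for a large constant $D$. Call a candidate *near* if $t\le e^{b+2\eta}\sigma$ and $\|x-z\|<Dt$. We may now assume that $(x^*,t^*)$ is near. Near candidates involve $O(1)$ scales, and there are $e^{O(k)}$ of them with any given support.

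*Step 3: few indices outside $T$ are selected.* For a near candidate $(z,t)$, put

$$F=\operatorname{supp}z\setminus T,\qquad\ell=|F|,\qquad v=x-z_T.$$

Then $\sigma^p\le\|v\|^p\le\|x-z\|^p+\sigma^p\le2(Dt)^p$. By (4.8), only $2^{Ak}e^{O(k)}$ distinct vectors $v$ arise. We may therefore assume that all their events $\mathcal E_v$ occur.

Since $v_F=x_F$, (4.6) allows us to apply Lemma 4.3 with $u=z_F$. If

$$t<\|v\|\,e^{-r\ell/k-5\eta}, \tag{4.11}$$

then the probability that $\mathcal E_v$ occurs and $(z,t)$ is accepted is at most $e^{-\ell L-\eta n}$. There are at most $e^{\ell L+O(k)}$ near candidates with a given $\ell$. So we may assume that no accepted near candidate satisfies (4.11).

Now let $v,\ell$ correspond to $(x^*,t^*)$. Use (4.9) with $I=T\cap\operatorname{supp}x^*$, for which $\|x_{I^c}\|\le\|v\|$. We obtain

$$\|v\|e^{-r\ell/k-5\eta}\le t^*\le\|v\|e^{2\eta-b\ell/k},$$

and hence $\ell\le\theta k$.

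*Step 4: the selected scale bounds the error.* By (4.5), the number of near candidates with $\ell\le\theta k$ is at most $e^{\theta kL+O(k)}\le e^{c_0n/2+O(k)}$. By Lemma 4.2 (ii), we may assume that all those with $\|x-z\|\ge e^{\varepsilon/2}t$ are rejected. Therefore $\|x-x^*\|\le e^{\varepsilon/2}t^*$. Together with (4.9) for $I=S_m(x)$, this proves (4.2). □

We shall run this decoder only on problems of bounded size. An *operation* will mean a real arithmetic operation, a comparison, taking an integer part, or evaluating $\exp$, $\log$ or $f$.

**Lemma 4.4** *Fix the parameters and the dimensions $k,n,N$ in Theorem 4.1, and let $\gamma>0$. At the price of adding $\gamma$ to the failure probability, the decoder can be run in a number of operations bounded independently of $x$ and $\Phi$.*

**Proof:** Solve the least squares problem on each set of $k$ columns. This gives $t_0:=\min_{z\in\Sigma_k}\|y-\Phi z\|_2$ and settles the case $t_0=0$. Since $f$ is bounded and tends to zero at infinity, acceptance implies $\|y-\Phi z\|_2\le\Gamma t$ for a constant $\Gamma$.

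For $|I|=k$, the distance from $y$ to the span of the columns in $I$ equals $\|x_{I^c}\|$ times an almost surely positive variable whose law does not depend on $x$. Increasing $\Gamma$, we therefore have with probability at least $1-\gamma$ that $t_0\ge\sigma_k(x)/\Gamma$, and that every submatrix with $k$ columns has least singular value at least $1/\Gamma$.

In that case (4.10) gives $t_0/\Gamma\le t^*\le e^{b+2\eta}\Gamma t_0$. Moreover, $x^*$ is within Euclidean distance $\Gamma^2t^*$ of one of the least squares solutions. Only boundedly many candidates meet these conditions. We search through them, and return $0$ if none is accepted. □

## 5 An efficient decoder

The search in §4 is exponential in $k$. The same threshold can be reached without it.

**Theorem 5.1** *Let $0<p\le2$, $C_0>1$ and $a>1/\log C_0$. There are $c,K>0$ such that for all $k\ge1$ and $N\ge Kk$ there is a random system with $n\le akL$ rows that satisfies* (2.1)*, for each $x$, with probability at least $1-e^{-ckL}$. Its decoder uses $O(knN)$ operations and returns a vector with $O(k)$ nonzero entries.*

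The matrix consists mostly of small independent blocks. Each block samples the coordinates, folds them into a vector of bounded length, and measures that vector with a stable matrix. The decoded blocks vote for a list of $O(k)$ indices. A small proportion of Gaussian rows then completes the list and estimates the entries on it.

Combining small recovery problems through an outer code is an established idea, see [11, 1]. The difficulty here is to lose nothing in the leading constant. For this, nearly all blocks must find nearly all sampled elements of one and the same set. Inequality (2.1) alone does not guarantee such agreement, but (4.2) does.

Fix

$$1/a<r_1<r_2<r_3<\log C_0.$$

Given $x$, let $m$ be the least minimizer of $\sigma_m(x)e^{r_3m/k}$ over $0\le m\le k$. Put $\Lambda=S_m(x)$ and $\sigma=\sigma_m(x)$. Then

$$\sigma\le e^{r_3}\sigma_k(x). \tag{5.1}$$

All entries of $x$ on $\Lambda$ are nonzero. Comparing $m$ with $m-|D|$ gives

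$$\|x_D\|^p\ge\sigma^p\big(e^{pr_3|D|/k}-1\big),\qquad D\subset\Lambda. \tag{5.2}$$

The set $\Lambda$ is the one that the blocks will find.

A *block* depends on a number $\gamma>0$ and on integers $A,\kappa,Q$. Put $k_0=\min(k,\kappa)$ and $\pi=k_0/k$. Each index $j$ joins a set $P$ with probability $\pi$, and receives a uniform slot $\nu(j)\in\{1,\dots,Q\}$ and a uniform sign $\tau_j$. All these choices are independent. Define $\tilde x\in\mathbb R^Q$ by

$$\tilde x_i=\sum_{j\in P,\ \nu(j)=i}\tau_jx_j.$$

The block measures $\tilde x$ with an independent stable matrix having $n_0=\lceil k_0\log Q/r_1\rceil$ rows. It is decoded by Theorem 4.1 and Lemma 4.4, with $(Q,Ak_0,Ar_1,Ar_2,\gamma)$ in place of $(N,k,r,b,\varepsilon)$. If $Q$ is large, then with probability at least $1-2\gamma$ the output $z\in\Sigma_{Ak_0}$ satisfies

$$\|\tilde x-z\|\,e^{r_2|z|_0/k_0}\le e^\gamma\min_{0\le l\le Ak_0}\sigma_l(\tilde x)\,e^{r_2l/k_0}. \tag{5.3}$$

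The block *votes* for $j$ if $j\in P$ and $\nu(j)\in\operatorname{supp}z$.

**Lemma 5.2** *Given $\zeta>0$, one can choose $\gamma,A,\kappa$ so that the following holds for all sufficiently large $Q$, uniformly in $k$, $N\ge2k$ and $x$. With probability at least $1-\zeta$, a block votes for at least $\pi m-\zeta k_0$ elements of $\Lambda$.*

**Proof:** We take $\gamma\le1/4$ small, $\kappa\ge\gamma^{-4}$, and $A$ so large that $e^{p(\gamma-r_2(A-4))}\le\gamma$. In this proof, the constants in $O(\gamma)$ depend only on $p,r_2,r_3$.

Let $H$ index the $\lfloor\gamma k\rfloor$ largest entries outside $\Lambda$. Call the indices outside $\Lambda\cup H$ *light*. They satisfy $|x_j|^p\le\sigma^p/(\gamma k)$.

*Sampling.* Order $\Lambda$ by increasing $|x_j|$. With probability at least $1-3\gamma$, the following hold.

(a) For every $l\le m$, the number of the first $l$ elements of $\Lambda$ that lie in $P$ differs from $\pi l$ by at most $\gamma k_0$.

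(b) $|H\cap P|\le2\gamma k_0$.

(c) The sum of $|x_j|^p$ over the light $j\in P$ is at most $(1+\gamma)\pi\sigma^p$.

Indeed, these statements are certain if $\pi=1$. Otherwise $k_0=\kappa$, and the inequalities of Kolmogorov and Chebyshev bound each failure probability by $1/(\gamma^3\kappa)$. Note that (a) and (b) give $|(\Lambda\cup H)\cap P|\le2k_0$.

We claim that (a) implies

$$\|x_D\|^p\ge\pi\sigma^p\big(e^{pr_3(u-2\gamma)}-1\big)\qquad\text{for }D\subset\Lambda\cap P,\quad u:=|D|/k_0. \tag{5.4}$$

This is trivial if $u\le2\gamma$, and follows from (5.2) if $\pi=1$. Otherwise put $l_0=\lfloor(u-\gamma)k\rfloor$. Since $k\ge\kappa\ge1/\gamma$ and (a) holds, we have $(u-2\gamma)k\le l_0\le m$. Let $l(s)=\#\{j\in\Lambda:|x_j|^p\le s\}$. By (a),

$$\|x_D\|^p\ge\int_0^\infty\big(|D|-\gamma k_0-\pi l(s)\big)_+ds\ge\pi\int_0^\infty(l_0-l(s))_+ds.$$

The last integral is the sum of $|x_j|^p$ over the first $l_0$ elements of $\Lambda$. So (5.2) proves the claim.

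*Folding.* Let $w\in\mathbb R^Q$ be the contribution of the light indices to $\tilde x$. After discarding a further event of probability at most $\gamma$, for $Q$ large, we have the following.

(d) The elements of $(\Lambda\cup H)\cap P$ occupy distinct slots.

(e) $\|w\|^p\le W:=(1+2\gamma)\pi\sigma^p$.

(f) $|w_{\nu(j)}|\le\gamma|x_j|$ for all $j\in\Lambda\cap P$.

For (d), the expected number of colliding pairs is at most $4k_0^2/Q$. For (e) and (f) we may assume $\sigma>0$. Let $V_i$ be the sum of $x_j^2$ over the light $j\in P$ in slot $i$. By concavity,

$$|w_i|^p\le V_i^{p/2}+Z_i,\qquad Z_i:=\tfrac p2V_i^{p/2-1}(w_i^2-V_i), \tag{5.5}$$

where $Z_i=0$ if $V_i=0$. With sums taken over the same indices, $V_i^{p/2}\le\sum|x_j|^p$. Given $P$ and the slots, the $Z_i$ are independent and centered, with second moments at most

$$2V_i^{p-2}\sum_{j\ne j'}x_j^2x_{j'}^2\le2\sum_{j\ne j'}|x_j|^p|x_{j'}|^p.$$

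Two given indices both lie in $P$ and share a slot with probability $\pi^2/Q$. Hence $\mathbb E(\sum_iZ_i)^2\le2\pi^2\sigma^{2p}/Q$, and (e) follows from (c) and Chebyshev's inequality.

Also, (5.5) gives $\mathbb E|w_i|^p\le\pi\sigma^p/Q$, while (5.2) gives $|x_j|^p\ge pr_3\sigma^p/k$ on $\Lambda$. By independence and Markov's inequality, the expected number of violations of (f) is at most $k_0^2/(pr_3\gamma^pQ)$.

*Decoding.* Assume (a)–(f) and (5.3), which together have probability at least $1-6\gamma$. Let $I=\operatorname{supp}z$, let $D$ be the set of $j\in\Lambda\cap P$ with $\nu(j)\notin I$, and put $u=|D|/k_0$. We show that $u=O(\gamma)$.

If $\sigma=0$, then $\tilde x\in\Sigma_{2k_0}$, so $z=\tilde x$ and $D=\emptyset$. Assume then that $\sigma>0$ and $u>2\gamma$. Put $X=\|\tilde x_{\nu(D)}\|^p$. By (d) and (f), $X\ge(1-\gamma)^p\|x_D\|^p$. As $(1-\gamma)^p/(1+2\gamma)\ge e^{-5\gamma}$, (5.4) gives

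$$1+X/W\ge e^{pr_3(u-2\gamma)-5\gamma}. \tag{5.6}$$

Suppose first that $|I|\le(A-2)k_0$. The set $I'=I\cup\nu(D)\cup\nu(H\cap P)$ has at most $Ak_0$ elements, and $|I'|\le|I|+(u+2\gamma)k_0$. Outside $I'$ we have $\tilde x=w$, so $Y:=\|\tilde x_{(I')^c}\|^p\le W$. Taking $l=|I'|$ in (5.3), we find

$$X+Y\le\|\tilde x-z\|^p\le e^{p\gamma+pr_2(u+2\gamma)}\,Y.$$

Hence $1+X/W\le e^{p\gamma+pr_2(u+2\gamma)}$. With (5.6), this gives $(r_3-r_2)u=O(\gamma)$.

Suppose next that $|I|>(A-2)k_0$. Since $\sigma_{2k_0}(\tilde x)^p\le W$, taking $l=2k_0$ in (5.3) gives $X\le e^{p(\gamma-r_2(A-4))}W\le\gamma W$. Again (5.6) yields $u=O(\gamma)$.

The number of votes in $\Lambda$ is thus $|\Lambda\cap P|-|D|\ge\pi m-O(\gamma)k_0$. It remains to take $\gamma$ small. □

The second ingredient turns a nearly complete list into an accurate approximation. It is important that $\eta$ below does not depend on the length of the list.

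**Lemma 5.3** *Given $\theta,\varepsilon>0$, there is $\eta>0$ such that the following holds for every constant $A'$ and all sufficiently large $L$. There is a procedure that receives a set $\mathcal L$ with $|\mathcal L|\le A'k$, together with at most $\theta kL$ nonadaptive Gaussian measurements of $x$, and returns a vector $x^*$ with $O(k)$ nonzero entries in $O(k^2LN)$ operations. For any fixed $x,\mathcal L,\Lambda$ with $|\Lambda\setminus\mathcal L|\le\eta k$, with probability at least $1-e^{-ckL}$,*

$$\|x-x^*\|^p\le(1+2\varepsilon)\|x_{\Lambda^c}\|^p.$$

**Proof:** We call $G$ *$\mu$-isometric* on a subspace $V$ if $|\langle Gu,Gv\rangle-\langle u,v\rangle|\le\mu\|u\|_2\|v\|_2$ for all $u,v\in V$. We use two known results.

**F1** [9, Theorem 9.26]: If $G$ has $n'$ rows and independent $N(0,1/n')$ entries, and $V$ is fixed with $\dim V<n'$, then the singular values of $G|_V$ differ from $1$ by at most $\sqrt{\dim V/n'}+t$ with probability at least $1-2e^{-n't^2/2}$.

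**F2** (Zhang [19], in the form of [9, Theorem 6.25]): If $G$ is $1/7$-isometric on every coordinate subspace of dimension $13l$, then $12l$ steps of OMP on the data $Gv$ produce $u\in\Sigma_{12l}$ with $\|G(v-u)\|_2\le C\|Gv_{S_l(v)^c}\|_2$, where $C$ is absolute.

Take two independent Gaussian matrices $G_1,G_2$ with $\lfloor\theta kL/2\rfloor$ rows each. Put

$$s=\lfloor\eta k\rfloor,\qquad E=\Lambda\setminus\mathcal L,\qquad x'=x_{\mathcal L^c},\qquad\sigma=\|x_{\Lambda^c}\|.$$

Then $|E|\le s$ and $\|x'_{E^c}\|\le\sigma$. Every entry of $x'$ outside $S_{2s}(x')$ is at most $(s+1)^{-1/p}\sigma$ in modulus, and the $p$-th powers of these entries sum to at most $\sigma^p$. Hence

$$\|x'_{S_{2s}(x')^c}\|_2\le(s+1)^{1/2-1/p}\sigma. \tag{5.7}$$

We first use $G_1$ to find a set $\mathcal M\supset\mathcal L$ with $|\mathcal M|\le A'k+25s$ and

$$\|x_{\mathcal M^c}\|^p\le(1+\varepsilon)\sigma^p,\qquad\|x_{\mathcal M^c}\|_2\le C(\eta k)^{1/2-1/p}\sigma. \tag{5.8}$$

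If $s=0$, take $\mathcal M=\mathcal L$. Otherwise project $G_1x$ onto the orthogonal complement of the columns indexed by $\mathcal L$. After normalization this gives $Gx'$, where $G$ is Gaussian as in F1, with columns indexed by $\mathcal L^c$ and $n'\ge\theta kL/4$ rows.

Let $\mu\le1/7$ be small in terms of $p$ and $\varepsilon$. We want $G$ to be $\mu$-isometric on every space spanned by $x'$ and $26s$ coordinate vectors. By (4.7) there are at most $e^{26\eta kL+k}$ such spaces. So, by F1, this holds with probability at least $1-e^{-ckL}$ if $\eta$ is a sufficiently small multiple of $\mu^2\theta$.

Now F2 with $l=2s$, together with (5.7), provides $u\in\Sigma_{24s}$ such that

$$\|x'-u\|_2\le C(s+1)^{1/2-1/p}\sigma. \tag{5.9}$$

Compute $v=u+G^{\mathsf T}G(x'-u)$. For every set $F$ of at most $2s$ indices, the isometry property gives $\|(v-x')_F\|_2\le\mu\|x'-u\|_2$. By Hölder's inequality, $\|(v-x')_F\|\le C_p\mu\sigma$, where $C_p$ depends only on $p$.

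Let $J\subset\mathcal L^c$ index the $s$ largest entries of $v$. Then $\|v_{E\setminus J}\|\le\|v_{J\setminus E}\|$, and so

$$\|x_{E\setminus J}\|^q\le\|x_{J\setminus E}\|^q+2(C_p\mu\sigma)^q.$$

Since $\|x_{J\setminus E}\|\le\sigma$, for small $\mu$ we obtain

$$\|x'_{J^c}\|^p=\|x'_{E^c}\|^p+\|x_{E\setminus J}\|^p-\|x_{J\setminus E}\|^p\le(1+\varepsilon)\sigma^p.$$

With (5.9), this proves (5.8) for $\mathcal M=\mathcal L\cup J\cup\operatorname{supp}u$.

Finally, let $x^*$ minimize $\|G_2(x-z)\|_2$ over the vectors $z$ supported in $\mathcal M$. The set $\mathcal M$ is independent of $G_2$. Fix any $0<\mu'\le1/2$. By F1, for large $L$ and with probability at least $1-e^{-ckL}$, the normalized $G_2$ is $\mu'$-isometric on the span of $x$ and the coordinate vectors in $\mathcal M$. The normal equations then give $\|x^*-x_{\mathcal M}\|_2\le2\mu'\|x_{\mathcal M^c}\|_2$. Hence

$$\|x^*-x_{\mathcal M}\|\le C\mu'\big(|\mathcal M|/(\eta k)\big)^{1/p-1/2}\sigma\le\varepsilon^{1/p}\sigma$$

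for $\mu'$ small. Together with (5.8), this is the error bound. The projection, OMP and the last least squares problem each take $O(k^2LN)$ operations. □

**Proof of Theorem 5.1:** Choose $0<\theta<1/4$ and $\varepsilon>0$ such that

$$\frac1{(1-4\theta)r_1}+\theta\le a,\qquad(1+2\varepsilon)^{1/p}e^{r_3}\le C_0. \tag{5.10}$$

Take $\eta\le1$ from Lemma 5.3. Then take $\gamma,A,\kappa$ and a large constant $Q$ from Lemma 5.2, with $\zeta=\eta\theta/4$. We use

$$M=\Big\lceil\frac{kL}{(1-3\theta)k_0\log Q}\Big\rceil$$

independent blocks, and the independent Gaussian rows of Lemma 5.3. If $Q$ and then $L$ are large, $Mn_0\le kL/((1-4\theta)r_1)$. So the total number of rows is at most $akL$.

Put $d=\pi M$, the expected number of blocks that sample a given index. Then

$$Mk_0=dk,\qquad(1-3\theta)d\log Q\ge L. \tag{5.11}$$

Let $b_j$ be the number of votes for $j$, and set

$$\mathcal L=\{j:b_j\ge(1-\theta)d\}.$$

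We check the two hypotheses of Lemma 5.3.

*The list is nearly complete.* By Hoeffding's inequality, at least $(1-2\zeta)M$ blocks satisfy the conclusion of Lemma 5.2, except with probability $e^{-2\zeta^2M}$. In that case

$$\sum_{j\in\Lambda}b_j\ge dm-3\zeta dk.$$

Let $d_j\ge b_j$ be the number of blocks that sample $j$. For $E\subset\Lambda$, the sum $\sum_{j\in E}d_j$ is binomial with mean $d|E|\le dk$. Bernstein's inequality and a union bound over $E$ give

$$\sum_{j\in\Lambda}(d_j-d)_+\le\zeta dk,$$

except with probability $2^ke^{-\zeta^2dk/3}$. The last two displays imply $\sum_{j\in\Lambda}(d-b_j)_+\le4\zeta dk$. Therefore $|\Lambda\setminus\mathcal L|\le4\zeta k/\theta=\eta k$. By (5.11), both exceptional probabilities are at most $e^{-ckL}$ for large $L$.

*The list is short.* Let $A'=\lceil(A+1)/\theta\rceil$. Fix a set $F$ of $A'k$ indices, and for each block a set of $Ak_0$ slots. Count the pairs formed by an index $j\in F$ and a block that samples $j$ and sends it to one of the chosen slots. This count is binomial with mean $d|F|Ak_0/Q$. For $Q$ large, it reaches $(1-\theta)d|F|$ with probability at most

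$$\Big(\frac{eAk_0}{(1-\theta)Q}\Big)^{(1-\theta)d|F|}\le Q^{-(1-2\theta)d|F|}.$$

If $|\mathcal L|\ge A'k$, this happens for some choice of $F$ and of the slots. By (5.11), there are at most $e^{L|F|}\le Q^{(1-3\theta)d|F|}$ choices of $F$, and at most $Q^{Adk}$ choices of the slots. Consequently

$$\mathbb P(|\mathcal L|\ge A'k)\le Q^{(A-\theta A')dk}\le e^{-kL}.$$

The decoder returns $0$ if $|\mathcal L|\ge A'k$, and otherwise applies Lemma 5.3. Since $\mathcal L$ is independent of the Gaussian rows, that lemma, (5.1) and (5.10) give

$$\|x-x^*\|\le(1+2\varepsilon)^{1/p}\sigma\le C_0\sigma_k(x)$$

with probability at least $1-e^{-ckL}$.

The dimensions of a block take only finitely many values, so each block costs $O(1)$ operations by Lemma 4.4. Counting the votes costs $O(MN)$, and the last stage costs $O(k^2LN)$. As $n$ is of order $kL$, the total is $O(knN)$. □

The decoder needs no estimate of $\sigma_k(x)$, and its operation count does not depend on the dynamic range of $x$. The constants in the construction are large, however, and we make no claim about its performance in moderate dimensions. We have also not determined the best exponent $c$. For $\delta=0$, Theorem 2.1 gives only the lower bound, so it does not determine the leading constant for deterministic instance optimality in $\ell_1$.
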